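\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the concentration of barycenters\\ in non-positively curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barycenters play the role of averages in metric spaces. Brunel and Serres showed that, under non-positive curvature, the empirical and inductive barycenters of independent sub-Gaussian variables are sub-Gaussian, and they obtained dimension-free Hoeffding and Bernstein inequalities for both. Existing proofs of these inequalities combine a contraction theorem with a separate bound on the mean squared error, whose sharp form for the empirical barycenter is proved in tangent cones. We derive both ingredients from one elementary inequality, which describes the effect of replacing a single data point. The resulting proof is self-contained, uses no geometry beyond the convexity inequality that defines non-positive curvature, and needs no lower curvature bound.
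\end{abstract}

\section{Introduction}

Covariance matrices, phylogenetic trees and many other kinds of data are best described as points of a curved space. Such points can still be averaged, by minimizing a sum of squared distances, and one would like to know how accurate this average is for a given sample size. Brunel and Serres \cite{BS23} answered this question for spaces of non-positive curvature. The purpose of this note is to give a simpler proof of their result.

A complete metric space $(M,d)$ is non-positively curved (NPC) if any two points $x,y$ are joined by a constant speed geodesic $\gamma_{x,y}:[0,1]\to M$ such that
\begin{equation}\label{eq:npc}
d(z,\gamma_{x,y}(t))^2\leq (1-t)\,d(z,x)^2+t\,d(z,y)^2-t(1-t)\,d(x,y)^2,\qquad z\in M,\ t\in[0,1].
\end{equation}
It is equivalent to require this for midpoints only \cite[Proposition 2.3]{Stu03}. Examples include Hilbert spaces, Cartan--Hadamard manifolds and metric trees.

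For a finite measure $\nu\neq0$ on $M$ with two moments, we set
$$F_\nu(z)=\int_M d(x,z)^2\,\mathrm d\nu(x),\qquad z\in M,$$
and call the minimizer of $F_\nu$ the barycenter of $\nu$ (see Lemma~\ref{lem:var}). We write $B_n(x_1,\ldots,x_n)$ for the barycenter of $\delta_{x_1}+\ldots+\delta_{x_n}$. The inductive barycenter $\tilde B_n(x_1,\ldots,x_n)$ is the last term of the recursion $s_1=x_1$, $s_k=\gamma_{s_{k-1},x_k}(1/k)$.

Let $X_1,\ldots,X_n$ be independent random variables in $M$. Let $T_n$ stand for either their empirical barycenter $\hat b_n=B_n(X_1,\ldots,X_n)$ or their inductive barycenter $S_n=\tilde B_n(X_1,\ldots,X_n)$. The main theorem of \cite{BS23} says that if each $X_i$ is $K_i^2$-sub-Gaussian, then $T_n$ is $n^{-2}\sum_iK_i^2$-sub-Gaussian. It comes with a Bernstein-type version, and with Hoeffding and Bernstein inequalities for the distance from $T_n$ to the population barycenter $b^*$. We prove all of these statements. They rest on two geometric facts:
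\begin{itemize}
\item[(A)] the maps $B_n$ and $\tilde B_n$ are $(1/n)$-Lipschitz in each variable;
\item[(B)] for i.i.d.\ data, $\E[d(T_n,b^*)^2]\leq\sigma^2/n$, where $\sigma^2=\E[d(X_1,b^*)^2]$.
\end{itemize}

In \cite{BS23}, these facts come from four separate results. For $\tilde B_n$, (A) is a lemma of Funano \cite[Lemma 3.1]{Fun10}. For $B_n$, it is deduced either from Sturm's Wasserstein contraction theorem \cite[Theorem 6.3]{Stu03}, which relies on Jensen's inequality in NPC spaces, or from the convergence theorem of Lim and P\'alfia \cite{LP14}. For $S_n$, (B) is Sturm's law of large numbers \cite[Theorem 4.7]{Stu03}. The deepest input is (B) for $\hat b_n$. It is due to Le Gouic, Paris, Rigollet and Stromme \cite{LPRS23}, who assume a lower curvature bound in order to work in a Hilbert subspace of the tangent cone at $b^*$.

Two other approaches to this last point have appeared since. The first is a leave-one-out argument based on Reshetnyak's quadruple inequality, used by Escande \cite{Esc24} and refined in \cite{BS25,Sch26}. It is elementary, but does not give (B). Its sharpest form \cite[Theorem 3.1]{Sch26} has $\frac12\E[d(X_1,X_2)^2]$ in place of $\sigma^2$, and this is close to $2\sigma^2$ for the uniform law on a large circle of the hyperbolic plane. The second is due to Boukhateb, Brunel and Stromme \cite[Theorem 5.1]{BBS26}. They assume only an upper curvature bound $\kappa$ and recover the constant $1$ as $\kappa\downarrow0$, again by a tangent cone argument. In particular, we do not claim (B) as a new statement.

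Our observation is that (A), and (B) for $\hat b_n$, are contained in a single two-sided inequality, Lemma~\ref{lem:replace}. Replacing one data point by another at distance $r$ moves the barycenter by at most $r/n$, and the old barycenter minimizes the new objective up to an error of $r^2/n$. The first assertion gives (A) for both barycenters. The second, summed over the sample, gives (B) with the sharp constant. No angles, tangent cones or first variation formula are needed, and neither are Jensen's inequality or the joint convexity of the distance. The remaining steps are classical. We credit them where they occur and prove them, so that the argument can be checked starting from \eqref{eq:npc}.

Section~\ref{sec:laplace} contains the probabilistic tools and Section~\ref{sec:main} the proof. Section~\ref{sec:noniid} is a short complement on variables with different barycenters. The extension to positive curvature discussed in \cite[Section 5]{BS23} is a separate result, which we do not consider.

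Throughout, $\mathcal F$ is the set of $1$-Lipschitz functions $M\to\R$, and $M^n$ carries the metric $d_1(x,y)=\sum_id(x_i,y_i)$. As usual, random variables are Borel with separable range, so that tuples of them are measurable.

\section{Laplace transforms and tail bounds in metric spaces}\label{sec:laplace}

In this section, $(M,d)$ is any metric space. The material is standard, see \cite[Section 1.6]{Led01} and \cite[Chapter 2]{BLM13}.

\subsection{Lipschitz maps of independent variables}

\begin{definition}
The Laplace transform of a random variable $X$ in $M$ with one moment is
$$\Lambda_X(\lambda)=\sup_{f\in\mathcal F}\E\big[e^{\lambda(f(X)-\E f(X))}\big],\qquad\lambda\geq0.$$
As in \cite{BS23}, we say that $X$ is $K^2$-sub-Gaussian if $\log\Lambda_X(\lambda)\leq K^2\lambda^2/2$ for all $\lambda\geq0$.
\end{definition}

Taking $f=d(\cdot,x_0)$ shows that a sub-Gaussian variable has moments of all orders.

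\begin{lemma}\label{lem:tensor}
Let $X_1,\ldots,X_n$ be independent, with one moment, and let $\Phi:(M^n,d_1)\to M$ be $(1/n)$-Lipschitz. Then
$$\Lambda_{\Phi(X_1,\ldots,X_n)}(\lambda)\leq\prod_{k=1}^n\Lambda_{X_k}(\lambda/n),\qquad\lambda\geq0.$$
\end{lemma}

\begin{proof}
Let $f\in\mathcal F$ and $g_k(x_1,\ldots,x_k)=\E f(\Phi(x_1,\ldots,x_k,X_{k+1},\ldots,X_n))$. The function $g_k$ is $(1/n)$-Lipschitz in its last variable, and integrating that variable against the law of $X_k$ gives $g_{k-1}$. By independence,
$$\E\big[e^{\lambda g_k(X_1,\ldots,X_k)}\big]\leq\Lambda_{X_k}(\lambda/n)\,\E\big[e^{\lambda g_{k-1}(X_1,\ldots,X_{k-1})}\big].$$
Iterate from $g_n=f\circ\Phi$ down to the constant $g_0=\E f(\Phi(X_1,\ldots,X_n))$.
\end{proof}

\subsection{Tail bounds and bounded variables}

\begin{lemma}\label{lem:tail}
Let $v,c\geq0$ and assume that $\log\Lambda_X(\lambda)\leq\frac{v\lambda^2}{2(1-c\lambda)}$ whenever $\lambda>0$ and $c\lambda<1$. Then, for each $f\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
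$$f(X)\leq\E f(X)+\sqrt{2v\log(1/\delta)}+c\log(1/\delta).$$
\end{lemma}

\begin{proof}
Let $u=\log(1/\delta)$, $s>0$ and $\lambda=1/(c+s)$. By Markov's inequality, with probability at least $1-\delta$,
$$f(X)-\E f(X)\leq\frac{\log\Lambda_X(\lambda)+u}{\lambda}\leq\frac{v}{2s}+su+cu.$$
Take $s=\sqrt{v/(2u)}$, or let $s\downarrow0$ if $v=0$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Assume that $X$ lies almost surely in a ball of radius $C>0$. Then $X$ is $C^2$-sub-Gaussian. Moreover, for all $b\in M$ and $0\leq\lambda<3/(2C)$,
$$\log\Lambda_X(\lambda)\leq\frac{\E[d(X,b)^2]\,\lambda^2}{2(1-2C\lambda/3)}.$$
\end{lemma}

\begin{proof}
For $f\in\mathcal F$, the centered variable $Z=f(X)-\E f(X)$ lies in an interval of length $2C$. The function $\lambda\mapsto\log\E e^{\lambda Z}$ and its derivative vanish at $0$. Its second derivative is the variance of a law on that interval, hence at most $C^2$. This gives the first claim. For the second, note that $|Z|\leq2C$ and $\E Z^2\leq\E[(f(X)-f(b))^2]\leq\E[d(X,b)^2]$. Since $j!\geq2\cdot3^{j-2}$ for $j\geq2$,
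\[\log\E e^{\lambda Z}\leq\E e^{\lambda Z}-1\leq\E[Z^2]\sum_{j\geq2}\frac{\lambda^j(2C)^{j-2}}{j!}\leq\frac{\E[Z^2]\,\lambda^2}{2(1-2C\lambda/3)}.\qedhere\]
\end{proof}

\section{Concentration of barycenters under non-positive curvature}\label{sec:main}

From now on, $(M,d)$ is an NPC space.

\subsection{Replacing one point}

We first recall Sturm's variance inequality \cite[Propositions 4.3 and 4.4]{Stu03}.

\begin{lemma}\label{lem:var}
Let $\nu$ be a measure with two moments and total mass $a>0$. Then $F_\nu$ has a unique minimizer $b$, and
$$F_\nu(z)\geq F_\nu(b)+a\,d(z,b)^2,\qquad z\in M.$$
\end{lemma}

\begin{proof}
Integrating \eqref{eq:npc} gives $\inf F_\nu\leq(1-t)F_\nu(y)+tF_\nu(z)-at(1-t)d(y,z)^2$ for all $y,z\in M$. With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $b$ is a minimizer, as $F_\nu$ is continuous. Now take $y=b$, subtract $F_\nu(b)$, divide by $t$ and let $t\downarrow0$. This gives the inequality, and hence uniqueness.
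\end{proof}

The next lemma is the core of the proof.

\begin{lemma}[Replacement]\label{lem:replace}
Let $n\geq1$, let $\nu$ be a measure with two moments and total mass $n-1$, and let $x,y\in M$. Let $q$ be the minimizer of $F=F_{\nu+\delta_x}$ and $p$ the minimizer of $G=F_{\nu+\delta_y}$. Then
\begin{equation}\label{eq:replace}
n\,d(p,q)^2\ \leq\ F(p)-F(q)\ \leq\ \frac{d(x,y)^2}{n}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:var}. For the second, let $w=\gamma_{p,x}(\frac1{n+1})$, so that \eqref{eq:npc} reads
$$(n+1)\,d(z,w)^2\leq n\,d(z,p)^2+d(z,x)^2-\tfrac n{n+1}\,d(p,x)^2,\qquad z\in M.$$
Use the triangle inequality with $2\alpha\beta\leq n\alpha^2+\beta^2/n$, and then this bound at $z=q$ and at $z=y$:
\begin{align}
d(q,y)^2&\leq(n+1)\,d(q,w)^2+\tfrac{n+1}n\,d(y,w)^2\nonumber\\
&\leq n\,d(p,q)^2+d(q,x)^2+d(p,y)^2+\tfrac1n\,d(x,y)^2-d(p,x)^2.\label{eq:four}
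\end{align}
Since $F-G=d(\cdot,x)^2-d(\cdot,y)^2$, this can be rewritten as
$$F(p)-F(q)\leq\big[G(p)+n\,d(p,q)^2-G(q)\big]+\tfrac1n\,d(x,y)^2.$$
The bracket is non-positive by Lemma~\ref{lem:var}.
\end{proof}

\begin{remark}
In a Hilbert space, both inequalities in \eqref{eq:replace} are equalities. Inequality \eqref{eq:four} is a weighted form of Reshetnyak's quadruple inequality, and its derivation is classical, see \cite[Proposition 2.4 and Theorem 4.9]{Stu03}. The idea of combining quadruple and variance inequalities to bound $d(p,q)$ appears in \cite{Esc24}. The gain here comes from keeping the middle term of \eqref{eq:replace}. That term is an optimality gap, and bounds on such gaps are also the main tool for the expected error in \cite{BBS26}.
\end{remark}

\subsection{Barycenters of sub-Gaussian variables}

We can now prove the main theorem, \cite[Theorem 3.3]{BS23}.

\begin{theorem}\label{thm:main}
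Let $X_1,\ldots,X_n$ be independent random variables with one moment in an NPC space, and let $T_n$ be their empirical or inductive barycenter. Then
\begin{equation}\label{eq:main}
\Lambda_{T_n}(\lambda)\leq\prod_{i=1}^n\Lambda_{X_i}(\lambda/n),\qquad\lambda\geq0.
\end{equation}
In particular, if each $X_i$ is $K_i^2$-sub-Gaussian, then $T_n$ is $\frac{K_1^2+\ldots+K_n^2}{n^2}$-sub-Gaussian.
\end{theorem}

\begin{proof}
The outer terms of \eqref{eq:replace} give $d(p,q)\leq d(x,y)/n$. Replacing the points one at a time, we see that $B_n$ is $(1/n)$-Lipschitz, for every $n$.

By \eqref{eq:npc}, the function $(1-t)d(\cdot,x)^2+t\,d(\cdot,y)^2$ is at least $t(1-t)d(x,y)^2$, which is its value at $\gamma_{x,y}(t)$. Hence the inductive step is itself a barycenter: $s_k=B_k(s_{k-1},\ldots,s_{k-1},x_k)$. For two tuples $x,x'\in M^n$, we therefore have
$$k\,d(s_k,s_k')\leq(k-1)\,d(s_{k-1},s_{k-1}')+d(x_k,x_k'),\qquad 2\leq k\leq n.$$
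Summing over $k$ shows that $\tilde B_n$ is $(1/n)$-Lipschitz too. Now apply Lemma~\ref{lem:tensor}.
\end{proof}

\subsection{The bias term and Hoeffding's inequality}

Assume now that each $X_i$ has two moments. Denote by $\mu_i$ its law, by $b_i$ the barycenter of $\mu_i$ and by $\sigma_i^2=\E[d(X_i,b_i)^2]$ its variance, and set $\overline\sigma^2=\frac1n\sum_i\sigma_i^2$. Let $b^*$ be the barycenter of $\mu_1+\ldots+\mu_n$. If the $b_i$ coincide, as they do for i.i.d.\ data, then $b^*$ is their common value.

\begin{proposition}\label{prop:bias}
We have $\E[d(\hat b_n,b^*)^2]\leq\overline\sigma^2/n$. If $b_1=\ldots=b_n$, then also $\E[d(S_n,b^*)^2]\leq\overline\sigma^2/n$.
\end{proposition}

For $\hat b_n$, we pass from the population to the sample one variable at a time and follow the minimal value of the objective. This scheme is modelled on Lindeberg's replacement method and on the analysis of follow-the-leader algorithms in online learning \cite{Sha12}. For $S_n$, the argument is Sturm's \cite[Theorem 4.7]{Stu03}, as adapted in \cite[Lemma 4.2]{BS23}.

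\begin{proof}
For $0\leq k\leq n$, let
$$\nu_k=\delta_{X_1}+\ldots+\delta_{X_k}+\mu_{k+1}+\ldots+\mu_n,\qquad H_k=F_{\nu_k},\qquad m_k=\min H_k.$$
Each $m_k$ is measurable, as an infimum of continuous functions of the sample, and integrable, as $0\leq m_k\leq H_k(b^*)$.

Fix $k\geq1$ and freeze $X_1,\ldots,X_{k-1}$. Let $p$ be the barycenter of the measure obtained from $\nu_k$ by replacing $\delta_{X_k}$ with $\delta_{b_k}$. The second inequality in \eqref{eq:replace} says that
$$m_k\geq H_k(p)-d(X_k,b_k)^2/n.$$
The point $p$ does not depend on $X_k$, so integrating over $X_k$ turns $H_k(p)$ into $H_{k-1}(p)\geq m_{k-1}$. Hence $\E m_k\geq\E m_{k-1}-\sigma_k^2/n$, and summing gives $\E m_n\geq m_0-\overline\sigma^2$. Since $m_0=H_0(b^*)=\E H_n(b^*)$, Lemma~\ref{lem:var} yields
$$n\,\E[d(\hat b_n,b^*)^2]\leq\E[H_n(b^*)-m_n]\leq\overline\sigma^2.$$

Suppose next that all $b_i$ equal $b^*$, and let $v_k=\E[d(S_k,b^*)^2]$, so that $v_1=\sigma_1^2$. For $k\geq2$, independence and Lemma~\ref{lem:var} for $\mu_k$ give $\E[d(S_{k-1},X_k)^2]\geq\sigma_k^2+v_{k-1}$. Thus, by \eqref{eq:npc} with $z=b^*$ and $t=1/k$,
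$$k^2v_k\leq k(k-1)v_{k-1}+k\sigma_k^2-(k-1)(\sigma_k^2+v_{k-1})=(k-1)^2v_{k-1}+\sigma_k^2.$$
Summing gives $n^2v_n\leq n\overline\sigma^2$.
\end{proof}

\begin{corollary}[Hoeffding's inequality]\label{cor:hoeffding}
Let $X_1,\ldots,X_n$ be independent, each $X_i$ being $K_i^2$-sub-Gaussian, and let $\overline K^2=\frac1n\sum_iK_i^2$. If $T_n=S_n$, assume that $b_1=\ldots=b_n$. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$d(T_n,b^*)\leq\frac{\overline\sigma}{\sqrt n}+\overline K\sqrt{\frac{2\log(1/\delta)}n}.$$
If $X_i$ lies almost surely in a ball of radius $C_i$, one can take $K_i=C_i$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, Lemma~\ref{lem:tail} applies to $T_n$ with $v=\overline K^2/n$ and $c=0$. Take $f=d(\cdot,b^*)$. Then $\E f(T_n)\leq\overline\sigma/\sqrt n$ by Proposition~\ref{prop:bias} and the Cauchy--Schwarz inequality. The last claim is Lemma~\ref{lem:bounded}.
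\end{proof}

\subsection{Bernstein's inequality}

For bounded variables with small variance, the same bound \eqref{eq:main} gives a better estimate.

\begin{theorem}\label{thm:bernstein}
Let $X_1,\ldots,X_n$ be independent, each lying almost surely in a ball of radius $C>0$. For $\delta\in(0,1)$, set
$$r_\delta=\overline\sigma\sqrt{\frac{2\log(1/\delta)}n}+\frac{2C\log(1/\delta)}{3n}.$$
For each $f\in\mathcal F$, we have $f(T_n)\leq\E f(T_n)+r_\delta$ with probability at least $1-\delta$. If $T_n=\hat b_n$, or if $b_1=\ldots=b_n$, then $d(T_n,b^*)\leq\overline\sigma/\sqrt n+r_\delta$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Bound each factor of \eqref{eq:main} by Lemma~\ref{lem:bounded} with $b=b_i$. Then Lemma~\ref{lem:tail} applies to $T_n$ with $v=\overline\sigma^2/n$ and $c=2C/(3n)$. For the last claim, take $f=d(\cdot,b^*)$ and use Proposition~\ref{prop:bias}.
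\end{proof}

\begin{remark}[Comparison of constants]
Corollary~\ref{cor:hoeffding} covers Corollaries 3.4 and 3.5 and Theorem 4.1 of \cite{BS23}, and improves the constant $2C$ of Corollary 3.5 to $\sqrt2\,C$. Theorem~\ref{thm:bernstein} covers Theorems 3.7 and 4.3 and Corollary 3.8 of \cite{BS23}, because $\frac1{\sqrt2}+\frac14<1$ implies
$$r_\delta\leq\max\left(2\overline\sigma\sqrt{\frac{\log(1/\delta)}n},\ \frac{8C\log(1/\delta)}{3n}\right).$$
The lower curvature bound assumed there for $\hat b_n$ is not needed.

This comparison corrects two misprints in the March 2023 version of \cite{BS23}. Its Corollary 3.4 and Theorem 4.1 omit the factor $2$ under the square root, and its Theorems 3.7 and 4.3 have a minimum where Corollary 3.8 has the correct maximum. Both corrections are necessary. Indeed, for independent uniform signs in $\R$ we have $\overline\sigma=\overline K=C=1$, and $\sqrt n\,T_n$ converges in law to a standard Gaussian, whose $(1-\delta)$-quantile is equivalent to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$.
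\end{remark}

\section{Variables with different barycenters}\label{sec:noniid}

Our bounds for $\hat b_n$ do not require the $b_i$ to coincide. In this generality and for equal weights, Proposition~\ref{prop:bias} sharpens \cite[Theorem 3.1]{Sch26}. That result has the same center $b^*$, but with $\frac12\E[d(X_i,X_i')^2]\geq\sigma_i^2$ in place of $\sigma_i^2$, where $X_i'$ is an independent copy of $X_i$.

Brunel and Serres \cite[Section 4]{BS23} asked whether $\E[d(\hat b_n,b_n^*)^2]\leq\overline\sigma^2/n$ holds for $b_n^*=B_n(b_1,\ldots,b_n)$. Proposition~\ref{prop:bias} gives exactly this bound around $b^*$. Around $b_n^*$, it can fail.

To see this, let $M$ consist of three unit segments glued at a common endpoint $o$, and let $n$ be even. Let half of the $X_i$, including $X_1$, be uniform on the three tips, and let the others equal a fixed point $y$ with $d(o,y)=1/3$. If $d(o,z)=s$, then
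$$\E[d(X_1,z)^2]=1+\tfrac23s+s^2,\qquad d(y,z)^2\geq\tfrac19-\tfrac23s+s^2,$$
with equality at $z=o$. Hence $b_1=o$, $b^*=o$ and $\overline\sigma^2=1/2$, whereas $b_n^*$ is the midpoint of $o$ and $y$. By Proposition~\ref{prop:bias}, $\E[d(\hat b_n,o)^2]\to0$. So $\E[d(\hat b_n,b_n^*)^2]\to1/36$, while $\overline\sigma^2/n\to0$.

\begin{thebibliography}{99}

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{BBS26} Y.~Boukhateb, V.-E.~Brunel and A.~J.~Stromme. Geometry and barycenters in large $\mathrm{CAT}(\kappa)$ spaces. arXiv:2610.17909, 2026.

\bibitem{BS23} V.-E.~Brunel and J.~Serres. Concentration of empirical barycenters in metric spaces. arXiv:2303.01144, March 2023. Also in \emph{Algorithmic Learning Theory}, PMLR 237, 2024. Statement numbers refer to the March 2023 version.

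\bibitem{BS25} V.-E.~Brunel and J.~Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

\bibitem{Esc24} P.~Escande. On the concentration of the minimizers of empirical risks. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2304.00809.

\bibitem{Fun10} K.~Funano. Rate of convergence of stochastic processes with values in $\R$-trees and Hadamard manifolds. \emph{Osaka J. Math.}, 47:911--920, 2010.

\bibitem{LPRS23} T.~Le~Gouic, Q.~Paris, P.~Rigollet and A.~J.~Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.}, 25:2229--2250, 2023.

\bibitem{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LP14} Y.~Lim and M.~P\'alfia. Weighted deterministic walks for the least squares mean on Hadamard spaces. \emph{Bull. Lond. Math. Soc.}, 46:561--570, 2014.

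\bibitem{Sch26} C.~Sch\"otz. Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

\bibitem{Sha12} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 4(2):107--194, 2012.

\bibitem{Stu03} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. In \emph{Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces}, Contemp. Math. 338, pages 357--390. American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
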